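# Accelerated Clustering Through the Normalization Factor

Claude

*Autonomous unpublished manuscript*

## Abstract

Kishore used locality-sensitive hashing to speed up the sampling step of the EM algorithm for $n$ points and $k$ normal components in $\mathbb{R}^d$, in a model where a new component is opened with weight $\alpha$. The main theorem of that work assumes covariance eigenvalues of at least $\pi^{-1/2}$. It says that $O(\log^3(k/\alpha))$ projections give, with high probability, an upper estimate of a component's density that is tight within a factor of $e$ down to the level $\alpha/k$. Under the same assumption, we obtain this guarantee from a deterministic estimate with $O(\log(k/\alpha))$ projections and a two-line proof. A second short proof allows eigenvalues as small as $1/\pi$ and uses $O(\log^2(k/\alpha))$ projections.

Under Kishore's assumption, and given the eigendecompositions of the covariances, the sampling step can then be done exactly in expected time $O(ndk\log(2/\alpha)+nd^2)$. For Lloyd's algorithm in the same model, where all covariances are the identity, we sample exactly in expected time $O(nd(k/\alpha)^{5/13})$, improving the exponent $0.39$. These bounds use the fact that the model's densities are normalized.

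## 1. Introduction

Clustering with a mixture of normal distributions alternates between assigning points to components and refitting the components. The assignment is the expensive part, since the direct method evaluates every density at every point.

In this paper, we give a short proof of the guarantee behind Kishore's accelerated EM algorithm [9]. That algorithm replaces each density $p(x|s)$ by a cheap estimate $p'_s$ and corrects the error by rejection. Its main theorem [9, Theorem 1] states that estimates made from $\Theta(\log^3(k/\alpha))$ hash functions satisfy

$$e\max(p(x|s),\alpha/k)\ \ge\ p'_s\ \ge\ p(x|s) \tag{1}$$

with high probability. The covariance eigenvalues are assumed to be at least $\pi^{-1/2}$.

The proof in [9] embeds the points in one more dimension and applies the hash family of [3]. It then differentiates and inverts the collision probability, and uses a Chernoff bound in two cases. A Johnson–Lindenstrauss projection [7] could replace the hashing, but it would still need a tail bound and could still fail. Among related samplers, FastEx [1] builds proposals from random projections, and Canopy [13] samples exactly using cover trees, at a cost that depends on intrinsic dimension. We know of no earlier simplification of (1).

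Our observation is that the eigenvalue assumption makes every density exponentially small in $d$. If $d$ is small, we can afford the exact density. If $d$ is large, the constant $\alpha/k$ already satisfies (1). This is the entire proof of Theorem 1 below. Bounding a normal density by its peak is standard (see, for example, [10]); our point is that nothing else is needed here.

Theorem 2 shows that a deterministic estimate exists even without the slack in the constant $\pi^{-1/2}$. Theorem 3 recovers the other runtime in [9], the one for Lloyd's algorithm. These results use new estimates in place of the hashed ones. Appendix B proves (1) for the hashed estimate as well, after correcting a constant that makes the printed version false.

## 2. Rejection sampling

Throughout, $2\le k\le n$ and $0<\alpha<1$. Arithmetic on reals, including exponentials and rounding, has unit cost, as does drawing a uniform random real. Looking up a $d$-coordinate key in a hash table takes expected time $O(d)$.

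Suppose we have weights $w_1,\dots,w_k\ge0$ of sum at most $1$, and numbers $p_1,\dots,p_k>0$. Our *target distribution* returns $s$ with probability $w_sp_s/Z$ and the symbol "new" with probability $\alpha/Z$, where

$$Z=\alpha+\sum_s w_sp_s .$$

Given estimates $p'_s\ge p_s$, we use the classical rejection method [4], as [9] does. We propose $s$ with weight $w_sp'_s$ or "new" with weight $\alpha$. We always accept "new", we accept $s$ with probability $p_s/p'_s$, and we repeat until something is accepted.

**Lemma 1.** *Suppose the estimates, which may be random, always satisfy $p'_s\ge p_s$, and that $E[p'_s]\le K\max(p_s,\alpha)$. Conditioned on any values of the estimates, the output has exactly the target distribution. The expected number of proposals is at most $K+1$.*

For Lloyd's algorithm only, we also use a randomly shifted grid.

**Definition 1 (shifted grid).** Choose $b$ uniformly from $[0,1)^d$. The *cells* are the cubes $b+z+[0,1)^d$ for $z\in\mathbb{Z}^d$, and $Q(\mu)$ is the cell containing $\mu$. For a point $x$ and a cell $Q$, let

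$$G(x,Q)=\pi^{-d/2}e^{-\operatorname{dist}(x,Q)^2}.$$

**Lemma 2.** *For any fixed $x,\mu\in\mathbb{R}^d$,*

$$E\big[G(x,Q(\mu))\big]\le\Big(\pi^{-d/2}e^{-\|x-\mu\|^2}\Big)^{3/8}
\qquad\text{and}\qquad
E\Big[\sum_Q G(x,Q)^{5/3}\Big]\le1 .$$

Both lemmas are proved in Appendix A. Theorems 1 and 2 use neither.

## 3. Expectation-maximization

We use the model and scaling conventions of [9]. Component $s$ has a probability $p(s)$, a mean $\mu_s$ and a covariance matrix $C_s$. Its density is

$$p(x|s)=N_se^{-r^2},\qquad N_s=\frac1{\sqrt{\pi^d|C_s|}},\qquad r^2=(x-\mu_s)^TC_s^{-1}(x-\mu_s).$$

An iteration has three steps:

1. Assign each point $x$ by sampling from the target distribution with $w_s=(1-\alpha)p(s)$ and $p_s=p(x|s)$.
2. Refit each component to the points assigned to it.
3. Clip the eigenvalues of each $C_s$ to a fixed range.

The direct method spends $O(nd^2k)$ time on step 1. Like [9], we accelerate this sampling step and leave the others unchanged.

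We take as given the eigendecomposition used in step 3. Write $\lambda_1\ge\dots\ge\lambda_d$ for the eigenvalues of $C_s$ and $u_1,\dots,u_d$ for corresponding orthonormal eigenvectors. With $y_j=u_j\cdot(x-\mu_s)$, we have

$$r^2=\sum_j y_j^2/\lambda_j,\qquad N_s=\prod_j(\pi\lambda_j)^{-1/2}.$$

So once $N_s$ is stored, $d$ inner products determine $p(x|s)$.

### 3.1 Accelerating expectation-maximization

Fix a threshold $\theta\in(0,1)$. Our estimate is

$$p'_s=\begin{cases}p(x|s)&\text{if } d\le4\log_\pi(1/\theta),\\ \theta&\text{otherwise.}\end{cases}$$

**Theorem 1.** *Suppose the eigenvalues of $C_s$ are at least $\pi^{-1/2}$. For every $x$, the estimate $p'_s$ uses at most $4\log_\pi(1/\theta)$ inner products and satisfies*

$$\max(p(x|s),\theta)\ \ge\ p'_s\ \ge\ p(x|s).$$

*Proof.* If $d\le4\log_\pi(1/\theta)$, the estimate is exact and uses $d$ inner products. Otherwise it uses none, and $p(x|s)\le N_s\le\pi^{-d/4}<\theta=p'_s$. □

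Taking $\theta=\alpha/k$ gives (1) under the hypothesis of [9]. It does so with $O(\log(k/\alpha))$ inner products, without the factor $e$, and for all points and components at once. No upper bound on the eigenvalues is needed.

The proof also shows something about the model. When $d>4\log_\pi(1/\alpha)$, every density is below $\alpha$, so each point opens a new component with probability more than $1/2$. One may therefore prefer a lower floor on the eigenvalues. The lowest floor that guarantees $N_s\le1$, a property that [9] relies on, is $1/\pi$.

At this floor we keep the leading eigenvalues and replace the others by a constant. This is the approximation used in modified quadratic discriminant functions [8] and probabilistic PCA [11]. The normalization factor controls its error: either the remaining eigenvalues are nearly equal, or $N_s$ is tiny.

**Theorem 2.** *Suppose the eigenvalues of $C_s$ are at least $1/\pi$. Let $0<\theta<1$, $L=\ln(1/\theta)$ and $m=\lceil2L(L+1)\rceil$. For every $x$, we can deterministically compute, from at most $m+1$ inner products, an estimate with*

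$$e\max(p(x|s),\theta)\ \ge\ p'_s\ \ge\ p(x|s).$$

*Proof.* If $d\le m$, we compute $p(x|s)$ exactly. Otherwise we set $p'_s=N_se^{-\rho}$, where

$$\rho=\sum_{j}\frac{y_j^2}{\max(\lambda_j,\lambda_m)}=\sum_{j\le m}\frac{y_j^2}{\lambda_j}+\frac1{\lambda_m}\Big(\|x-\mu_s\|^2-\sum_{j\le m}y_j^2\Big).$$

The last expression uses $m+1$ inner products. Let $\kappa=\pi\lambda_m\ge1$. Every $\lambda_j$ is at least $1/\pi$, and the first $m$ are at least $\kappa/\pi$, so

$$\rho\le r^2\le\kappa\rho\qquad\text{and}\qquad N_s\le\kappa^{-m/2}.$$

In particular, $p'_s\ge p(x|s)$.

For the upper bound we may assume $p'_s>\theta$, which gives $\rho+(m/2)\ln\kappa<L$. Hence $\rho<L$ and $\ln\kappa<1/(L+1)\le\ln(1+1/L)$. It follows that $r^2-\rho\le(\kappa-1)\rho<1$, so $p'_s<e\,p(x|s)$. □

We now bound the runtime. Lemma 1 only requires accuracy down to $\alpha$, so we may take $\theta=\alpha$.

**Corollary 1.** *Suppose the eigendecompositions of the covariances are given. If all eigenvalues are at least $\pi^{-1/2}$, step 1 can be performed exactly in expected time*

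$$O(ndk\log(2/\alpha)+nd^2).$$

*If they are only known to be at least $1/\pi$, the same holds with $\log^2(2/\alpha)$ in place of $\log(2/\alpha)$.*

*Proof.* Computing all the $N_s$ takes $O(kd)$ time. For each point, the $k$ estimates take $O(dk\log(2/\alpha))$ time by Theorem 1, or $O(dk\log^2(2/\alpha))$ time by Theorem 2. Lemma 1 applies with $K=e$, so we expect at most $e+1$ proposals. Each takes $O(k)$ time to draw and $O(d^2)$ time to test. □

Both bounds are within the $O(ndk\log^3(k/\alpha)+nd^2)$ of [9].

## 4. Accelerating Lloyd's algorithm

In the version of Lloyd's algorithm studied in [9], every $C_s$ is the identity. Thus $p(x|s)=\pi^{-d/2}e^{-\|x-\mu_s\|^2}$, and the direct method takes $O(ndk)$ time.

We group the centers by grid cell and visit only the cells near $x$, as in the fast Gauss transform [5]. The factor $\pi^{-d/2}$ pays for the number of cells we visit. Our argument does not cover the unnormalized kernel, for which hashing is a natural tool in high dimensions [2].

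We use alias tables [12], which are built from a list of weights in linear time and then sample from it in constant time. Each iteration begins with $O(kd)$ expected time of preprocessing:

1. Draw one shifted grid.
2. Store the cells that contain centers in a hash table. For each such cell $Q$, record the total weight $W(Q)=\sum_{s:\,\mu_s\in Q}w_s$. Empty cells have $W(Q)=0$.
3. Build an alias table for the weights $w_s$ within each stored cell, and one for all $k$ weights together.

Let $\tau=\alpha^{3/8}$. For a point $x$, call a cell *near* if $G(x,Q)\ge\tau$. Our estimates are

$$p'_s=\begin{cases}\tau+G(x,Q(\mu_s))&\text{if }Q(\mu_s)\text{ is near},\\ \tau&\text{otherwise.}\end{cases}$$

We assign $x$ without computing all of them:

1. List the near cells and look up their weights.
2. Build an alias table on the following options: "new", with weight $\alpha$; the set of all components, with weight $\tau\sum_sw_s$; and each near cell $Q$, with weight $G(x,Q)W(Q)$.
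3. Draw an option. If it is "new", return it. Otherwise, draw a component $s$ from the chosen set with probability proportional to $w_s$.
4. Return $s$ with probability $p(x|s)/p'_s$. On rejection, go back to step 3.

**Theorem 3.** *If every $C_s$ is the identity, all $n$ points can be assigned, independently and with exactly the target probabilities, in expected time*

$$O\big(nd\min(k,\alpha^{-5/8})\big)\subseteq O\big(nd(k/\alpha)^{5/13}\big).$$

*Proof.* If $k\le\alpha^{-5/8}$, we use the direct method. Otherwise we use the procedure above.

Step 3 proposes $s$ with total weight $w_sp'_s$. Since $G(x,Q(\mu_s))\ge p(x|s)$, we always have $p'_s\ge p(x|s)$. By Lemma 1, each assignment is exact for every position of the grid. Different points use independent draws, so the joint distribution is exact as well.

The first part of Lemma 2 gives

$$E[p'_s]\le\alpha^{3/8}+p(x|s)^{3/8}\le2\alpha^{-5/8}\max(p(x|s),\alpha).$$

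By Lemma 1, we expect $O(\alpha^{-5/8})$ proposals, and each costs $O(d)$.

Each near cell contributes at least $\tau^{5/3}$ to the sum in the second part of Lemma 2. The expected number of near cells is therefore at most $\tau^{-5/3}=\alpha^{-5/8}$.

These are the cells with $\operatorname{dist}(x,Q)^2\le\ln(\pi^{-d/2}/\tau)$. We list them by depth-first search over the coordinates. In each coordinate, we scan intervals outward from $x$ until the accumulated squared distance exceeds this bound. Every surviving partial choice extends to a near cell, by taking the intervals that contain the remaining coordinates of $x$. Steps 1 and 2 thus cost $O(d)$ per near cell, plus $O(d)$.

The expected total is $O(kd+nd\alpha^{-5/8})=O(nd\alpha^{-5/8})$. Finally,

$$\min(k,\alpha^{-5/8})\le k^{5/13}\big(\alpha^{-5/8}\big)^{8/13}=(k/\alpha)^{5/13}. \qquad\square$$

Since $5/13<0.385$, this implies the bound $O(nd(k/\alpha)^{0.39})$ of [9].

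## Appendix A. Proofs of Lemma 1 and Lemma 2

*Proof of Lemma 1.* Fix the estimates, and let $Z'=\alpha+\sum_sw_sp'_s$. A single trial returns $s$ with probability $w_sp_s/Z'$ and "new" with probability $\alpha/Z'$. So the output has the target distribution, and the expected number of trials is $Z'/Z$. Because $\sum_sw_s\le1$,

$$E[Z']\le\alpha+K\sum_sw_s(p_s+\alpha)\le\alpha+KZ\le(K+1)Z. \qquad\square$$

*Proof of Lemma 2.* Both sides of each inequality factor over the coordinates, and the coordinates of the shift are independent. We may therefore assume $d=1$.

Let $\delta=\operatorname{dist}(x,Q(\mu))$. Let $U$ be the distance from $\mu$ to the right endpoint of its cell if $x\ge\mu$, and to the left endpoint otherwise. Then $U$ is uniform on $[0,1]$ and $|x-\mu|\le\delta+U$. By Cauchy–Schwarz,

$$(x-\mu)^2\le\tfrac83\delta^2+\tfrac85U^2\le\tfrac83\delta^2+\tfrac85U .$$

Thus $e^{-\delta^2}\le e^{-3(x-\mu)^2/8}e^{3U/5}$. We also have

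$$E[e^{3U/5}]=\tfrac53\big(e^{3/5}-1\big)<1.4<\pi^{5/16}.$$

Multiplying by $\pi^{-1/2}$ gives $E[G(x,Q(\mu))]\le\pi^{-3/16}e^{-3(x-\mu)^2/8}$, which is the first inequality.

For the second, summing over cells and averaging over the shift amounts to integrating over all unit intervals:

$$E\Big[\sum_QG(x,Q)^{5/3}\Big]=\pi^{-5/6}\int_{\mathbb{R}}e^{-\frac53\operatorname{dist}(x,[y,y+1])^2}\,dy=\pi^{-5/6}\Big(1+\sqrt{3\pi/5}\Big).$$

This is less than $1$, since $1+\sqrt{3\pi/5}<2.4<\pi^{5/6}$. □

## Appendix B. The hashed estimate

Here we prove (1) for the hash functions of [9], assuming only that $N_s\le1$. The argument is a shortened form of Kishore's, and nothing above depends on it.

Let $L=\ln(k/\alpha)$, and define $t\ge0$ by $p(x|s)=e^{-Lt^2}$. Embed $x$ as $(x,0)$ and $\mu_s$ as $(\mu_s,\sqrt{\ln(1/N_s)})$. Hash a point $z$ to $\lfloor a\cdot z+b\rfloor$. Here $b$ is uniform on $[0,1]$, and $a$ is a centered normal vector with

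$$E[aa^T]=(2L)^{-1}\operatorname{diag}(C_s^{-1},1).$$

The difference of the two projections is distributed as $tY$, where $Y$ has density $\pi^{-1/2}e^{-y^2}$. The two points therefore collide with probability

$$cp(t)=E\big[\max(1-t|Y|,0)\big].$$

This is the collision probability used in [9]. The covariance printed there for $a$ must be read as above in order to produce it.

Let $f$ be the fraction of $m$ independent hash functions on which the points collide. The function $cp$ is continuous and strictly decreasing, with $cp(0)=1$. So we can define $t'\in[0,1]$ and the estimate by

$$cp(t')=\max(f,cp(1)),\qquad p'_s=e^{1/2-Lt'^2}.$$

**Proposition 1.** *Suppose $N_s\le1$, $c>0$ and $m\ge72cL^3$. For each fixed $x$, the estimate $p'_s$ satisfies (1) with probability at least $1-2(\alpha/k)^c$.*

*Proof.* For $0\le t_1\le t_2\le1$, keeping only the outcomes with $|Y|\le1$ gives

$$cp(t_1)-cp(t_2)\ge(t_2-t_1)\,E\big[|Y|\,\mathbf{1}_{|Y|\le1}\big]=(t_2-t_1)\frac{1-1/e}{\sqrt\pi}\ge\frac{t_2-t_1}{3}.$$

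Let $t_*=\min(t,1)$, so that $cp(t_*)=\max(E[f],cp(1))$. Then $|t'-t_*|\le3|f-E[f]|$, and so

$$|Lt'^2-Lt_*^2|\le6L\,|f-E[f]|.$$

Hoeffding's inequality [6] states that an average $f$ of $m$ independent indicators satisfies $Pr[|f-E[f]|>\epsilon]\le2e^{-2m\epsilon^2}$. Take $\epsilon=1/(12L)$. Except with probability $2e^{-cL}$, we get $|Lt'^2-Lt_*^2|\le1/2$. Then $p'_s$ lies between $1$ and $e$ times $e^{-Lt_*^2}=\max(p(x|s),\alpha/k)$. □

The estimate in [9] has $1$ in the exponent where ours has $1/2$, and with that constant the upper bound in (1) fails. To see this, fix the component and $\alpha$, let $k$ be large, and choose $x$ with $t=1/2$. Whenever $f>E[f]$, we have $t'<t$, and so

$$e^{1-Lt'^2}>e\,p(x|s)=e\max(p(x|s),\alpha/k).$$

By the central limit theorem, the probability of this event tends to $1/2$ as $m$ grows.
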